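# Optimal Base-Level Terms in PAC-Bayes and Stability Bounds for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how tight a generalization guarantee for meta-learning can be when tasks are plentiful but each provides only $m$ samples. The PAC-BUS bound of Farid and Majumdar contains the stability constant $\beta$ of the base learner. For gradient descent this term has order $1/m$, and it does not decrease with the number of tasks. Later fast-rate bounds also stop at order $1/m$. We replace the training loss by a corrected loss computed from the same data. For gradient descent on smooth Lipschitz losses, the non-vanishing term drops to order $m^{-3/2}$, in every dimension. We prove that no valid bound can improve this order, even for two gradient steps on a convex loss. Under uniform stability alone, we give a bound that is never larger than PAC-BUS and whose worst-case limiting error is optimal, including the constant. For unprojected gradient descent on analytic losses, such as softmax regression, we make the non-vanishing term exponentially small in $m$.

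## 1 Introduction

Meta-learning compensates for a shortage of data on each task by drawing on many related tasks. Gradient-based methods such as MAML [2] learn an initialization, which a base learner then adapts to a new task using $m$ samples. The number $l$ of training tasks is often far larger than $m$, so a guarantee should be accurate in that regime.

Farid and Majumdar [1] treat the meta level with PAC-Bayes theory and the base level with uniform stability. Their main theorem (PAC-BUS, [1, Theorem 3]) states that, with probability at least $1-\delta$, every distribution $\rho$ over initializations satisfies

$$
\mathcal L(\rho)\le \widehat{\mathcal L}(\rho)+\sqrt{\frac{K(\rho)}{2l}}+\beta,
\qquad K(\rho):=\mathrm{KL}(\rho\|\pi)+\ln\frac{2\sqrt l}{\delta}. \tag{1}
$$

Here $\mathcal L$ is the expected loss on a new task, $\widehat{\mathcal L}$ is the average training loss after adaptation, and $\pi$ is a prior. As $l\to\infty$, the square root vanishes, but the bound can still exceed the true loss by $2\beta$. We call such a limiting excess the *floor* of a bound. For gradient descent, the floor of (1) has order $1/m$. A better estimate of $\beta$ cannot change this order (Section 5.1).

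Our key observation is that the effect of one training sample can be *estimated*, so it need not be bounded by its worst case. One sample moves the adapted parameters by $O(1/m)$. To first order, the resulting change in test loss is the inner product of this movement with the population gradient. The task's own data determine that gradient to accuracy $O(m^{-1/2})$. The error left over is therefore $O(m^{-3/2})$.

**Contributions.** First, we prove a two-sided meta-learning guarantee (Theorem 3) for the same learner, data and objective as (1). Second, we prove lower bounds that apply to every valid generalization bound and every number of tasks (Theorem 4). Third, we specialize the guarantee to gradient methods (Section 5). The resulting floors are below, with the step size and number of steps held fixed.

| Base learner | PAC-BUS | This paper | Lower bound |
|---|---|---|---|
| Uniformly stable | $2\beta$ | $\beta$ | $(1-\zeta)\beta$ for all $\zeta>0$ |
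| Gradient descent, smooth Lipschitz loss | $\Theta(m^{-1})$ | $O(m^{-3/2})$ | $\Omega(m^{-3/2})$ |
| Unprojected gradient descent, analytic loss | $\Theta(m^{-1})$ | $e^{-\Omega(m)}$ | not studied |

The first row uses exactly the hypotheses of (1). The second uses the Lipschitz and smoothness conditions under which [1] evaluates $\beta$ for gradient descent.

## 2 Problem formulation

**Samples, tasks, and datasets.** A task $t\sim\mathcal T$ determines a distribution $P_t$ on a sample space $\mathcal Z$. We observe independent datasets $\mathbf S=(S_1,\dots,S_l)$. Each is generated by drawing $t\sim\mathcal T$ and then $S=(z_1,\dots,z_m)\sim P_t^m$.

Let $S^{i\to z}$ denote $S$ with its $i$th entry replaced by $z$. Fix an arbitrary, data-independent placeholder $z_\circ\in\mathcal Z$. For $J\subseteq[m]$, let $S^{J}$ denote $S$ with all entries indexed by $J$ replaced by $z_\circ$.

**Hypotheses and losses.** Hypotheses $w$ lie in a set $W$ and incur loss $L(w,z)$. We write $L(w,P)=\mathbb E_{z\sim P}L(w,z)$ and $\widehat L(w,S)=\frac1m\sum_iL(w,z_i)$. All functions below, including suprema, are assumed measurable. As in [1], we assume the following throughout.

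**Assumption 1 (Bounded loss).** $0\le L(w,z)\le1$ for all $w\in W$ and $z\in\mathcal Z$.

**Meta-learning.** A deterministic base learner maps an initialization $\theta$ and a dataset $S$ to $A(\theta,S)\in W$. The quantities of interest are

$$
\mathcal L_t(\theta):=\mathbb E_{S\sim P_t^m}L(A(\theta,S),P_t),
\qquad
\mathcal L(\rho):=\mathbb E_{\theta\sim\rho}\,\mathbb E_{t\sim\mathcal T}\,\mathcal L_t(\theta).
$$

The training loss in (1) is $\widehat{\mathcal L}(\rho)=\frac1l\sum_i\mathbb E_{\theta\sim\rho}\widehat L(A(\theta,S_i),S_i)$.

## 3 Related work

**Generalization bounds for supervised learning.** Uniform stability was introduced in [4] and established for gradient methods in [3]. Its counterpart for parameters is called argument stability [16]. Bounds on the difference between empirical and population gradients of stable learners appear in [18], and [19] gives sharp versions for losses and gradients. Our Lemma 1 is an explicit second-moment bound of this known type, proved along the lines of [17, 18].

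The corrected leave-one-out loss we use is due to Burman [14], who analyzed its bias asymptotically. We only substitute a placeholder for deletion. The closest finite-sample analysis is by Aghbalou, Portier and Sabourin [15]. Their Theorem 5.1 bounds the error on a single dataset by a term of order $\beta$ plus a sampling term, and gives no bias bound below order $\beta$. Our higher-order correction is in the spirit of the iterated jackknife [22].

Limits on evaluating algorithms are known for black-box tests [23] and for cross-validation [24]. Our lower bounds allow full knowledge of the algorithm and arbitrarily many tasks. They combine the classical method of two indistinguishable mixtures with secret sharing [25].

**Generalization bounds for meta-learning.** Maurer [9] combines meta-level stability with training and leave-one-out losses, and Wang and Arora [10] study a joint notion of stability. Two-level PAC-Bayes bounds [5, 6] have been sharpened to fast rates in [7, 8]. For bounded per-task complexity, their within-task term has order $m^{-1/2}$, improving to $1/m$ at small risk (see the discussion in [8, Section 4]). To our knowledge, no earlier bound for gradient descent on general smooth losses has a floor of smaller order than $1/m$.

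If the training tasks contain samples beyond those used for adaptation, a held-out loss is unbiased and the floor disappears [11, 12]; see also [13]. With $m$ samples per task, holding data out evaluates a different learner, which uses at most $m-1$ of them. Like (1), our results concern the learner that uses all $m$.

At the meta level we use known inequalities [20, 21]. Our new results are the base-level bounds and their optimality.

## 4 Generalization bound on meta-learning

### 4.1 Preliminaries: two generalization frameworks

#### 4.1.1 Stability

**Definition 1 (Uniform stability).** $A$ is $\beta$-uniformly stable if $|L(A(\theta,S),z)-L(A(\theta,S^{i\to z'}),z)|\le\beta$ for all $\theta,S,i,z,z'$.

This is equivalent to the definition in [1], which quantifies over all distributions of $\theta$, including point masses. For gradient descent it is usually verified through the following condition, which gives $\beta=c_L\varepsilon$.

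**Definition 2 (Smooth stability).** The pair $(L,A)$ is $(c_L,c_S,\varepsilon)$-smoothly stable if $W\subseteq\mathbb R^d$ is convex and:

- each $L(\cdot,z)$ is differentiable, and on $W$ its gradient is $c_S$-Lipschitz with norm at most $c_L$;
- $\|A(\theta,S)-A(\theta,S^{i\to z'})\|\le\varepsilon$ for all $\theta,S,i,z'$.

**Definition 3 (Stability of order $j$).** For $I\subseteq[m]$, let

$$
\Delta_I(\theta,S,z):=\sum_{J\subseteq I}(-1)^{|J|}L(A(\theta,S^J),z),
\qquad
\beta_j:=\sup_{|I|=j,\ \theta,S,z}|\Delta_I(\theta,S,z)|.
$$

Each notion comes with a *score*, a function of $(\theta,S)$ that will replace the training loss. With $w=A(\theta,S)$, $w_i=A(\theta,S^{\{i\}})$ and $[0]=\emptyset$, define

$$
\begin{aligned}
g_{\rm wc}(\theta,S)&:=\frac1m\sum_{i=1}^m\ \sup_{z\in\mathcal Z}L\big(A(\theta,S^{i\to z}),z_i\big),\\
g_{\rm cv}(\theta,S)&:=\frac1m\sum_{i=1}^m\Big[L(w_i,z_i)+\widehat L(w,S)-\widehat L(w_i,S)\Big],\\
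g_k(\theta,S)&:=\sum_{j=1}^k\Delta_{[j-1]}\big(\theta,S^{\{j\}},z_j\big),\qquad 1\le k\le m.
\end{aligned}
$$

Finally, put

$$
\Gamma:=\frac{c_L\varepsilon}{\sqrt m}+4c_S\varepsilon^2. \tag{2}
$$

**Theorem 1 (Base-level generalization in expectation).** In each case of the table below, the score $g$ takes values in $[-b,1+b]$, and every task $t$ and initialization $\theta$ satisfy

$$
-\gamma'\le \mathcal L_t(\theta)-\mathbb E_{S\sim P_t^m}\,g(\theta,S)\le\gamma. \tag{3}
$$

| Case | Condition | $g$ | $b$ | $\gamma$ | $\gamma'$ |
|---|---|---|---|---|---|
| (a) | $\beta$-uniform stability | $g_{\rm wc}$ | $0$ | $0$ | $\beta$ |
| (b) | smooth stability | $g_{\rm cv}$ | $c_L\varepsilon$ | $\Gamma$ | $\Gamma$ |
| (c) | none | $g_k$ | $\sum_{j=1}^{k-1}\beta_j$ | $\beta_k$ | $\beta_k$ |

*Proof.* See Appendix A.1. ∎

#### 4.1.2 PAC-Bayes theory

The next theorem contains Maurer's bound [20] and an empirical Bernstein bound. That both hold on one event is an idea of Jang et al. [21]. Appendix A.2 verifies the constants used here. We write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions.

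**Theorem 2 (PAC-Bayes generalization bound).** Let $f(\theta,S)\in[0,1]$, $l\ge8$ and $\delta\in(0,1)$, and let $\pi$ be data-independent. Let $\mu_\theta=\mathbb Ef(\theta,S_1)$. Let $\hat\mu_\theta$ and $\hat v_\theta$ be the empirical mean and variance of $f(\theta,S_1),\dots,f(\theta,S_l)$, both normalized by $l$. With probability at least $1-\delta$, every $\rho$ with $K(\rho)<\infty$ satisfies

$$
\mathrm{kl}\big(\mathbb E_\rho\hat\mu_\theta\,\big\|\,\mathbb E_\rho\mu_\theta\big)\le\frac{K(\rho)}l,
\qquad
\big|\mathbb E_\rho(\mu_\theta-\hat\mu_\theta)\big|\le\sqrt{\frac{2K(\rho)\,\mathbb E_\rho\hat v_\theta}{l}}+\frac{2K(\rho)}l.
$$

### 4.2 Meta-learning bound

Fix one case of Theorem 1 before seeing the data, and let $c=1+2b$. Let $\hat g(\rho)$ and $\widehat V(\rho)$ be the $\rho$-averages of the empirical mean and empirical variance of $g(\theta,S_1),\dots,g(\theta,S_l)$. Define

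$$
\mathcal R(\rho):=\min\left\{c\sqrt{\frac{K(\rho)}{2l}},\ \sqrt{\frac{2\widehat V(\rho)K(\rho)}l}+\frac{2cK(\rho)}l\right\},
\qquad
B(\rho):=\hat g(\rho)+\mathcal R(\rho)+\gamma.
$$

**Theorem 3 (Meta-learning generalization guarantee).** Let $l\ge8$ and $\delta\in(0,1)$, and let $\pi$ be data-independent. With probability at least $1-\delta$ over $\mathbf S$, every $\rho$ with $K(\rho)<\infty$ satisfies

$$
\mathcal L(\rho)\ \le\ B(\rho)\ \le\ \mathcal L(\rho)+2\mathcal R(\rho)+\gamma+\gamma'. \tag{4}
$$

On the same event, with $\mathrm{kl}^{-1}(q,x):=\sup\{p:\mathrm{kl}(q\|p)\le x\}$,

$$
\mathcal L(\rho)\le c\,\mathrm{kl}^{-1}\!\left(\frac{\hat g(\rho)+b}{c},\frac{K(\rho)}l\right)-b+\gamma. \tag{5}
$$

In case (a), $B(\rho)$ is at most the PAC-BUS bound (1) for every $\mathbf S$ and $\rho$.

*Proof.*

**Step 1.** Apply Theorem 2 to $f=(g+b)/c\in[0,1]$. Write $\bar g(\rho)=\mathbb E_\rho\mathbb E_t\mathbb E_S\,g(\theta,S)$. The first inequality gives

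$$
\bar g(\rho)\le c\,\mathrm{kl}^{-1}\big((\hat g(\rho)+b)/c,\ K(\rho)/l\big)-b.
$$

Both inequalities, together with Pinsker's inequality, give $|\bar g(\rho)-\hat g(\rho)|\le\mathcal R(\rho)$.

**Step 2.** Inequality (3) is deterministic and holds for every $t$ and $\theta$. Integrating it gives $-\gamma'\le\mathcal L(\rho)-\bar g(\rho)\le\gamma$ for every $\rho$, including one chosen from the data.

**Step 3.** Combining the two steps proves (4) and (5). In case (a), stability gives $g_{\rm wc}(\theta,S)\le\widehat L(A(\theta,S),S)+\beta$. Since $c=1$ and $\gamma=0$, the comparison with (1) follows. ∎

In case (b), with $\beta=c_L\varepsilon$, the guarantee reads

$$
\mathcal L(\rho)\le\hat g(\rho)+\mathcal R(\rho)+\frac{\beta}{\sqrt m}+\frac{4c_S}{c_L^2}\,\beta^2. \tag{6}
$$

The right-hand inequality in (4) shows that the original $\beta$ has not been moved into the empirical term. It also shows that any minimizer $\hat\rho$ of $B$ satisfies

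$$
\mathcal L(\hat\rho)\le\inf_\rho\{\mathcal L(\rho)+2\mathcal R(\rho)\}+\gamma+\gamma'.
$$

### 4.3 Optimality of the bound

For lower bounds it suffices to let $\rho=\pi$ be a point mass at a fixed $\theta$. Then $\mathcal R(\rho)\to0$ as $l\to\infty$. Call a statistic $B'(\mathbf S)$ a *valid bound* if $\Pr\{\mathcal L(\rho)\le B'(\mathbf S)\}\ge1-\delta$ for every meta distribution. It may depend arbitrarily on $L,A,\theta,m,l$ and $\delta$.

**Theorem 4 (Lower bounds).** Let $m\ge2$. In each setting below, there are a loss and learner on a finite sample space, an initialization, and a meta distribution such that, for every $l$ and every valid bound,

$$
\Pr\{B'(\mathbf S)\ge\mathcal L(\rho)+F\}\ge1-\delta.
$$

1. $A$ is $\beta$-uniformly stable and $F=(1-\zeta)\beta$, for any given $\beta\in(0,1]$ and $\zeta\in(0,1)$.
2. $(L,A)$ is $(c_L,c_S,\varepsilon)$-smoothly stable and $F=\frac1{15}\min\{c_L\varepsilon,\Gamma\}$, for any given positive parameters with $c_L\varepsilon\le1$.
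3. $W$ is a unit ball, $L$ is convex, $1$-smooth, and $1$-Lipschitz on $W$, $A$ is two steps of projected gradient descent with step size $1$, and $F=m^{-3/2}/3456$.

*Proof.* See Appendix A.3. ∎

By part 1, the floor $\beta$ of case (a) has the optimal constant. The floor of (1) can equal $2\beta$: take atomless tasks, $A(\theta,S)=S$ and $L(S,z)=\beta\mathbf 1\{z\in S\}$.

Under smooth stability, the better of cases (a) and (b) has floor at most $\min\{c_L\varepsilon,2\Gamma\}$. By part 2, this is optimal within a factor of $30$. Part 3 shows that the exponent $3/2$ remains optimal for convex gradient descent.

### 4.4 Algorithm

Case (b) gives a training procedure with the same structure as [1, Algorithm 1].

**Algorithm 1.** Initialize a parameterized posterior $\rho$ at $\pi$, and repeat:

1. Draw $\theta\sim\rho$.
2. For each dataset, compute $w,w_1,\dots,w_m$ and the score $g_{\rm cv}$.
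3. Take a stochastic gradient step on $\hat g(\rho)+c\sqrt{K(\rho)/(2l)}$.

Theorem 3 applies to the output whether or not the optimization converges. The final $\hat g(\rho)$ can be estimated from $M$ fresh draws of $\theta$. By Hoeffding's inequality, this adds $c\sqrt{\ln(1/\delta')/(2M)}$ to the upper bound and $\delta'$ to the failure probability.

The score $g_{\rm cv}$ requires $m+1$ runs of the base learner, and $g_k$ requires $2^k-1$.

## 5 Examples

### 5.1 Example: the training loss forces a floor of order $1/m$

Let $W=\mathcal Z=[-1,1]$ and $L(w,z)=(1-wz)/2$. One unit gradient step from $0$ gives $w=\bar z/2$, where $\bar z$ is the sample mean.

If every task is uniform on $\{\pm1\}$, the true loss is $1/2$ and the expected training loss is $1/2-1/(4m)$. Any distribution-free replacement for $\beta$ in (1) must therefore be at least $1/(4m)$. If instead every task is the point mass at $1$, the training and true losses agree. The bound then overshoots by at least $1/(4m)$.

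### 5.2 Example: gradient descent on smooth losses

Let $A$ run $T$ steps of gradient descent with step size $\alpha$, projecting the initialization and iterates onto a closed convex set $W$. Suppose the losses are $c_S$-smooth on $\mathbb R^d$, with gradient norm at most $c_L$ on $W$.

Changing one sample changes an update by at most $2\alpha c_L/m$. For convex losses and $\alpha\le2/c_S$, the updates are non-expansive [3]. Hence we may take $\varepsilon=2c_L\alpha T/m$ and $\beta=2c_L^2\alpha T/m$, the value used in [1]. Theorem 3 replaces it by

$$
\Gamma=\beta\left(\frac1{\sqrt m}+\frac{8c_S\alpha T}{m}\right).
$$

Without convexity, the updates are $(1+\alpha c_S)$-Lipschitz, so we may take $\varepsilon=2c_L((1+\alpha c_S)^T-1)/(c_Sm)$. In both cases $\Gamma=O(m^{-3/2})$ for fixed $\alpha,T,c_L,c_S$, with no dependence on $d$.

### 5.3 Example: analytic losses

**Proposition 1.** Let $A$ be $T$ steps of unprojected gradient descent with step size $\alpha$. Suppose each $L(\cdot,z)$ extends holomorphically to a neighborhood of the tube $\{w\in\mathbb C^d:\|\operatorname{Im}w\|\le r\}$. Suppose that $\|\nabla L\|\le G$ and $\|\nabla^2L\|_{\rm op}\le H$ on this tube. Put

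$$
\Lambda=\frac{2G((1+\alpha H)^T-1)}H,\qquad m_0=\max\{1,2\Lambda/r\}.
$$

Then $\beta_j\le Gr\,(m_0j/m)^j$ for $1\le j\le m/m_0$. If $m\ge em_0$ and $k=\lfloor m/(em_0)\rfloor$, case (c) of Theorem 3 holds with

$$
\gamma=\gamma'\le Gr\,e^{-k},\qquad b\le 3Grm_0/m.
$$

*Proof.* See Appendix A.4. ∎

A fixed $k$ gives a floor of $O(m^{-k})$ with a number of runs independent of $m$.

Softmax regression with $\|x\|\le1$ satisfies the hypothesis with $r=\pi/3$, $G=3$ and $H=6$. On the tube, the logits $u_i$ satisfy $\operatorname{Re}\sum_ie^{u_i}\ge\frac12\sum_i|e^{u_i}|$. Thus the loss is holomorphic, and the complex softmax vector $p$ has $\|p\|_1\le2$. The gradient $(p-e_y)\otimes x$ and Hessian $(\operatorname{diag}p-pp^\top)\otimes xx^\top$ then obey the stated bounds. For bounded initializations, Assumption 1 holds after dividing the loss by its maximum on the reachable set and rescaling $\alpha,G,H$ accordingly.

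## 6 Conclusion and discussion

We have determined the smallest worst-case floor that a meta-learning bound can have under uniform stability, and its order under smooth stability. For gradient descent on smooth Lipschitz losses, that order is $m^{-3/2}$.

Several limitations remain. The supremum in $g_{\rm wc}$ may be hard to compute, and the exponential rate in Proposition 1 uses exponentially many runs. Cases (b) and (c) improve the floor but need not be below (1) on every dataset, and we have not evaluated them numerically. Definition 2 does not cover analyses of stochastic gradient descent that give stability only on average over the sampling order. Finally, the gradient descent lower bound uses a very large dimension, so better dimension-dependent bounds may exist.

## A Appendix

### A.1 Proof of Theorem 1

Fix $\theta$ and $P=P_t$.

**Case (a).** The range is immediate. Let $z_i'\sim P$ be independent of $S$. The pair $(S^{i\to z_i'},z_i)$ has law $P^m\otimes P$, so

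$$
\mathcal L_t(\theta)=\mathbb E\,L\big(A(\theta,S^{i\to z_i'}),z_i\big).
$$

The $i$th supremum in $g_{\rm wc}$ is at least this integrand, and by stability exceeds it by at most $\beta$. Take expectations and average over $i$.

**Case (b).** Since $|\widehat L(w,S)-\widehat L(w_i,S)|\le c_L\varepsilon$, the range is as stated. Define

$$
D:=\mathbb E_{z\sim P}\nabla L(w,z)-\frac1m\sum_{j=1}^m\nabla L(w,z_j).
$$

**Lemma 1.** $\mathbb E\|D\|\le c_L/\sqrt m+(2+1/\sqrt2)\,c_S\varepsilon$.

*Proof.* Let $\xi_j=\mathbb E_z\nabla L(w_j,z)-\nabla L(w_j,z_j)$. Smoothness gives

$$
\Big\|D-\frac1m\sum_j\xi_j\Big\|\le2c_S\varepsilon. \tag{7}
$$

Let $E_j$ integrate out $z_j$, and let $Q_j=\mathrm{Id}-E_j$. The $Q_j$ are commuting orthogonal projections on $L^2(P^m;\mathbb R^d)$. Since $w_j$ does not depend on $z_j$, we have $Q_j\xi_j=\xi_j$ and $\mathbb E\|\xi_j\|^2\le c_L^2$.

For $i\ne j$, obtain $w_j'$ and $\xi_j'$ by independently resampling $z_i$. Conditionally on everything except $z_j$, the vector $\xi_j-\xi_j'$ is the centered version of $\nabla L(w_j',z_j)-\nabla L(w_j,z_j)$. The latter has norm at most $c_S\varepsilon$. Centering does not increase second moments, so

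$$
\mathbb E\|Q_i\xi_j\|^2=\tfrac12\mathbb E\|\xi_j-\xi_j'\|^2\le\tfrac12c_S^2\varepsilon^2.
$$

By Cauchy–Schwarz,

$$
\mathbb E\langle\xi_i,\xi_j\rangle
=\mathbb E\langle Q_i\xi_i,Q_j\xi_j\rangle
=\mathbb E\langle Q_j\xi_i,Q_i\xi_j\rangle\le\tfrac12c_S^2\varepsilon^2.
$$

Thus $\mathbb E\|\frac1m\sum_j\xi_j\|^2\le c_L^2/m+c_S^2\varepsilon^2/2$. Take square roots and use (7). ∎

Since $w_i$ is independent of $z_i$, we have $\mathbb EL(w_i,z_i)=\mathbb EL(w_i,P)$. Therefore

$$
\mathcal L_t(\theta)-\mathbb Eg_{\rm cv}
=\frac1m\sum_i\mathbb E\Big[\big(L(w,P)-L(w_i,P)\big)-\big(\widehat L(w,S)-\widehat L(w_i,S)\big)\Big]. \tag{8}
$$

For every $z$, smoothness gives

$$
\big|L(w,z)-L(w_i,z)-\langle\nabla L(w,z),w-w_i\rangle\big|\le\tfrac12c_S\varepsilon^2.
$$

Average this once under $P$ and once over the entries of $S$. The bracket in (8) then differs from $\langle D,w-w_i\rangle$ by at most $c_S\varepsilon^2$. By Lemma 1,

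$$
|\mathcal L_t(\theta)-\mathbb Eg_{\rm cv}|
\le\varepsilon\,\mathbb E\|D\|+c_S\varepsilon^2
\le\frac{c_L\varepsilon}{\sqrt m}+\Big(3+\frac1{\sqrt2}\Big)c_S\varepsilon^2\le\Gamma.
$$

**Case (c).** Splitting the sum in Definition 3 according to whether $j\in J$ gives

$$
\Delta_{[j]}(\theta,S,z)=\Delta_{[j-1]}(\theta,S,z)-\Delta_{[j-1]}(\theta,S^{\{j\}},z).
$$

Telescoping yields

$$
L(A(\theta,S),z)=\sum_{j=1}^k\Delta_{[j-1]}(\theta,S^{\{j\}},z)+\Delta_{[k]}(\theta,S,z).
$$

Take $(S,z)\sim P^{m+1}$. The $j$th summand does not involve $z_j$, so substituting $z_j$ for $z$ preserves its expectation. Hence $\mathcal L_t(\theta)-\mathbb Eg_k=\mathbb E\Delta_{[k]}$, which has absolute value at most $\beta_k$.

The first summand of $g_k$ lies in $[0,1]$. For $j\ge2$, the $j$th has absolute value at most $\beta_{j-1}$. This gives the range. ∎

### A.2 Proof of Theorem 2

Fix $\theta$, drop it from the notation, and let $X_i=f(\theta,S_i)$. For $\mu\in(0,1)$ and $p\in[0,1]$, define

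$$
M(p)=\prod_{i=1}^l\left(\frac{pX_i}{\mu}+\frac{(1-p)(1-X_i)}{1-\mu}\right),
\qquad h=\frac1l\ln\sup_pM(p).
$$

Then $h\ge0$, since $M(\mu)=1$. If $\mu\in\{0,1\}$, set $h=0$. In that case $X_i=\mu$ almost surely, and the exceptional null sets can be ignored by Fubini's theorem and $\rho\ll\pi$.

Expand the product, maximize each term over $p$, and take expectations. This gives

$$
\mathbb Ee^{lh}\le\sum_{j=0}^l\binom lj(j/l)^j(1-j/l)^{l-j}\le2\sqrt l.
$$

The last inequality, for $l\ge8$, is from [20, Theorem 1]. Markov's inequality and the Donsker–Varadhan formula now imply that, with probability at least $1-\delta$,

$$
\mathbb E_\rho h\le K(\rho)/l\quad\text{for all }\rho. \tag{9}
$$

Taking $p=\hat\mu$ and using concavity of the logarithm gives $h\ge\mathrm{kl}(\hat\mu\|\mu)$. Joint convexity of $\mathrm{kl}$ and (9) prove the first claim.

Each factor of $M(p)$ equals $1+\lambda(X_i-\mu)$, where $\lambda=(p-\mu)/(\mu(1-\mu))$ ranges over an interval containing $[-1,1]$. Let $u=|\mu-\hat\mu|$. We use $\ln(1+x)\ge x-x^2/(2(1-\lambda))$ for $|x|\le\lambda<1$. Choosing the sign to match $\hat\mu-\mu$ gives

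$$
h\ge\lambda u-\frac{\lambda^2(\hat v+u^2)}{2(1-\lambda)}\qquad(0<\lambda<1).
$$

With $s=\lambda/(1-\lambda)$, this reads $u\le h+h/s+s(\hat v+u^2)/2$. Optimize over $s>0$ and use Pinsker's inequality $u^2\le h/2$ to obtain

$$
u\le h+\sqrt{2h(\hat v+u^2)}\le\sqrt{2h\hat v}+2h.
$$

Average over $\rho$, and apply Cauchy–Schwarz and (9). ∎

### A.3 Proof of Theorem 4

It suffices to find meta distributions $\mathcal T_0,\mathcal T_1$ under which $S$ has the same law, but whose true losses satisfy $\mathcal L^{(1)}-\mathcal L^{(0)}\ge F$. Then $\mathbf S$ has the same law under both for every $l$. The event $\{B'\ge\mathcal L^{(1)}\}$ has probability at least $1-\delta$ under $\mathcal T_1$, and hence also under $\mathcal T_0$.

#### A.3.1 Indistinguishable meta distributions

Fix $n\in\{m,m+1\}$ and a large integer $N$. Call the $n$-element subsets $U\subseteq[N]$ *blocks*. Generate a task as follows.

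1. Draw signs $(y_x)_{x\in[N]}$ and $(s_U)_U$ from a joint law specified below.
2. Independently for each block, draw signs $(a_{x,U})_{x\in U}$ uniformly subject to $\prod_{x\in U}a_{x,U}=s_U$. These are the *shares* of $s_U$.
3. Let $P_t$ be uniform on the $N$ points $Z_x=(x,y_x,(a_{x,U})_{U\ni x})$.

The sample space is the finite set of all such triples. We call $x$ the identifier of a sample $z$, and write $y(z)$ for its second entry.

For an $n$-tuple of samples whose identifiers are distinct and form $U$, let $\psi$ be the product of their $U$-shares. For all other tuples let $\psi=0$. Thus $\psi$ is a fixed symmetric function with $|\psi|\le1$.

Any proper subset of a block's shares is uniform and independent of $(y,s)$. Consequently, the conditional law of $(Z_x)_{x\in I}$ given $(y,s)$ depends

- only on $y_I$ if $|I|<n$;
- only on $(y_I,s_I)$ if $|I|=n$.

Sampled identifiers are uniform and independent of the task. Let $\omega$ be the probability that the $m+1$ identifiers of a dataset $S$ and a test sample $z$ are distinct. Since $\omega\to1$ as $N\to\infty$, we may assume $\omega\ge8/9$, and in part 1 also $\omega\ge1-\zeta$. Below, $\mathbb E_0$ and $\mathbb E_1$ denote expectations under the two meta distributions.

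**Pair I.** Take $n=m+1$ and $y_x\equiv1$. Let $s_U\equiv1$ under $\mathcal T_1$ and $s_U\equiv-1$ under $\mathcal T_0$. A dataset contains fewer than $n$ identifiers, so $S$ has the same law under both. Moreover,

$$
\mathbb E_1\psi(S,z)-\mathbb E_0\psi(S,z)=2\omega. \tag{10}
$$

**Pair II.** Take $n=m$ and $\eta=1/(2\sqrt m)$. Draw a uniform sign $\sigma$. Given $\sigma$, draw the $y_x$ independently with mean $\eta\sigma$.

Under $\mathcal T_1$, set $s_U=\sigma$. Under $\mathcal T_0$, draw each $s_U$, using fresh randomness, from the conditional law of $\sigma$ given $y_U$. Each pair $(y_U,s_U)$ has the same law in both cases, and hence so does $S$. We claim that

$$
\mathbb E_1[\psi(S)y(z)]-\mathbb E_0[\psi(S)y(z)]\ge\frac1{3\sqrt m}. \tag{11}
$$

Condition on the identifiers. If two coincide, $(S,z)$ involves at most $m$ of them and has the same law in both cases. Otherwise $\psi(S)y(z)=s_Uy_x$ with $x\notin U$. Writing $Y=\mathbb E[\sigma\mid y_U]$, we have

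$$
\mathbb E_1[s_Uy_x]=\eta,\qquad
\mathbb E_0[s_Uy_x]=\mathbb E[Yy_x]=\eta\,\mathbb E[Y\sigma]=\eta\,\mathbb EY^2.
$$

Let $p_\pm$ be the mass functions of $y_U$ given $\sigma=\pm1$. Cauchy–Schwarz and $\sum(p_++p_-)/2=1$ give

$$
1-\mathbb EY^2=\sum\frac{2p_+p_-}{p_++p_-}
\ge\Big(\sum\sqrt{p_+p_-}\Big)^2=(1-\eta^2)^m\ge\frac34.
$$

The difference in (11) is therefore at least $\frac34\omega\eta\ge1/(3\sqrt m)$.

#### A.3.2 Uniform and smooth stability

**Part 1.** Use Pair I with $A(\theta,S)=S$ and $L(S,z)=\beta(1+\psi(S,z))/2$. The loss lies in $[0,\beta]$, so $A$ is $\beta$-uniformly stable. By (10), the true losses differ by $\omega\beta\ge(1-\zeta)\beta$.

**Part 2.** We give two constructions. First, use Pair II with

$$
W=[-\varepsilon/2,\varepsilon/2],\qquad A(\theta,S)=\varepsilon\psi(S)/2,\qquad L(w,z)=\tfrac12+c_Lw\,y(z).
$$

Assumption 1 and Definition 2 hold. By (11), the true losses differ by at least $F_1=c_L\varepsilon/(6\sqrt m)$.

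Second, use Pair I and put $\kappa=\min\{c_S,c_L/\varepsilon\}$. Let $W$ be the ball of radius $\varepsilon/\sqrt2$ in $\mathbb R^{\mathcal Z^m}$, with standard basis $(e_S)$, and set

$$
A(\theta,S)=\frac{\varepsilon}{\sqrt2}e_S,\qquad
L(w,z)=\frac12+\frac\kappa2\sum_{S'\in\mathcal Z^m}\psi(S',z)\,w_{S'}^2.
$$

Any two outputs are within distance $\varepsilon$. The loss is $\kappa$-smooth, and on $W$ it satisfies $\|\nabla L\|\le\kappa\varepsilon\le c_L$ and $|L-\frac12|\le\kappa\varepsilon^2/4\le\frac14$. By (10), the true losses differ by $\omega\kappa\varepsilon^2/2\ge F_2:=\frac49\kappa\varepsilon^2$.

Finally,

$$
\min\{c_L\varepsilon,\Gamma\}\le\frac{c_L\varepsilon}{\sqrt m}+4\kappa\varepsilon^2=6F_1+9F_2\le15\max\{F_1,F_2\},
$$

so one of the two constructions suffices.

#### A.3.3 Convex gradient descent

For part 3, use Pair II. The first gradient step will record the dataset, and the second will compute $\psi(S)$.

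Let $W$ be the unit ball of $\mathbb R^{\mathcal Z}\times\mathbb R$, and let $e_*$ be the last basis vector. Define

$$
a=\frac16,\quad r=\frac a{2m},\quad\kappa=\frac r{16},\qquad
\Phi(z)=(e_z,y(z)),\qquad p_S=\frac am\sum_i\Phi(z_i).
$$

Points $p_S$ corresponding to different multisets are at least $a\sqrt2/m$ apart, and $\|p_S\|\ge a/\sqrt m$. The closed balls of radius $r$ around them are therefore disjoint and avoid the origin.

Let $q(x)=x_*(1-\|x\|^2)_+^2$, where $x_*=\langle x,e_*\rangle$. This function is $C^1$ and supported on the unit ball. It satisfies $|q|\le1$, $\|\nabla q\|\le2$ and $\nabla q(0)=e_*$. Inside the ball,

$$
\nabla^2q=-4(1-\|x\|^2)\big(e_*x^\top+xe_*^\top+x_*\mathrm{Id}\big)+8x_*xx^\top,
$$

which has norm at most $12\|x\|-4\|x\|^3\le8$. Summing over multisets of size $m$, set

$$
u(w)=\kappa r\sum_S\psi(S)\,q\!\left(\frac{w-p_S}r\right),
\qquad
L(w,z)=\frac12-a\langle w,\Phi(z)\rangle+\frac{\|w\|^2}4+u(w).
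$$

The summands have disjoint supports. Thus $u$ is $C^1$, and off finitely many spheres its Hessian has norm at most $8\kappa/r=\frac12$. It follows that $\nabla u$ is $\frac12$-Lipschitz, so $L(\cdot,z)$ is convex and $1$-smooth. On $W$,

$$
\|\nabla L\|\le\frac{\sqrt2}6+\frac12+2\kappa<1,
\qquad
\Big|L-\frac12\Big|\le\frac{\sqrt2}6+\frac14+\kappa r<\frac12.
$$

The empirical gradient is $-p_S+w/2+\nabla u(w)$, with $\nabla u(0)=0$ and $\nabla u(p_S)=\kappa\psi(S)e_*$. Starting from $\theta=0$, the two iterates are

$$
w^{(1)}=p_S,\qquad w^{(2)}=\tfrac32p_S-\kappa\psi(S)e_*.
$$

Both lie in $W$, so the projection has no effect. For a function $C$ of $S$ alone,

$$
L(w^{(2)},z)=C(S)-\frac{3a^2}{2m}\sum_i\langle\Phi(z_i),\Phi(z)\rangle+a\kappa\,\psi(S)y(z).
$$

The first term has the same expectation under $\mathcal T_0$ and $\mathcal T_1$. So does each inner product, because it involves only $2\le m$ samples. By (11), the true losses differ by at least $a\kappa/(3\sqrt m)=m^{-3/2}/3456$. ∎

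### A.4 Proof of Proposition 1

Fix $\theta,S,z$ and a set $I$ of size $j\le m/m_0$. Put $R=2m/(m_0j)\ge2$. For $s\in\mathbb C^I$ with $\max_i|s_i|<R$, define $v_0(s)=\theta$ and

$$
v_{\tau+1}=v_\tau-\alpha\Big[\nabla\widehat L(v_\tau,S^I)+\frac1m\sum_{i\in I}s_i\big(\nabla L(v_\tau,z_i)-\nabla L(v_\tau,z_\circ)\big)\Big].
$$

For $s\in\{0,1\}^I$, this is gradient descent on $S^J$ with $J=\{i:s_i=0\}$.

Let $d_\tau=\|v_\tau(s)-v_\tau(0)\|$. The tube is convex, so as long as $v_\tau(s)$ lies in it,

$$
d_{\tau+1}\le(1+\alpha H)d_\tau+2\alpha GjR/m.
$$

Since $v_\tau(0)$ is real, induction shows that $d_\tau\le\Lambda jR/m\le r$ and that $v_\tau(s)$ stays in the tube for all $\tau\le T$. Hence $\varphi(s)=L(v_T(s),z)$ is holomorphic on the polydisc, and $|\varphi(s)-\varphi(0)|\le Gr$.

The fundamental theorem of calculus gives

$$
\Delta_I(\theta,S,z)=\int_{[0,1]^I}\Big(\prod_{i\in I}\partial_i\Big)\varphi(s)\,ds.
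$$

Apply Cauchy's estimate to $\varphi-\varphi(0)$ on polydiscs of radius $R/2\le R-1$ centered in $[0,1]^I$. It bounds the integrand by $Gr(2/R)^j=Gr(m_0j/m)^j$.

For $j\le k$ we have $m_0j/m\le1/e$. Therefore $\beta_k\le Gr\,e^{-k}$ and

$$
b\le\frac{Grm_0}m\sum_{j\ge1}je^{-(j-1)}\le\frac{3Grm_0}m.\qquad ∎
$$
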